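# Adaptive Model Selection for Offline Reinforcement Learning without a Complete Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of model selection in offline reinforcement learning when none of the candidate function classes need be Bellman complete. Lee et al. (2022b) asked whether one can compete with the best of several nested classes, charging each class only its own inherent Bellman error. For data from a logging policy and a known concentrability bound $C$, we give a procedure that does so. It multiplies that error by $O(H^2C)$, where $H$ is the horizon, while an oracle pays $O(H\sqrt C)$. We prove that this squaring is unavoidable. Without a known bound the optimal factor is $C^{\Theta(H)}$, and for arbitrary data distributions no finite factor exists. The procedure applies Lepski's principle to runs of fitted Q-iteration and needs only least-squares regression.

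## 1 Introduction

Offline reinforcement learning (RL) aims to find a good policy from logged transitions alone. Most methods fit value functions from a prescribed class, and their success depends heavily on that class. Since the resulting policies cannot be tried out, the class must be chosen from the same logs.

For a single class $\mathcal F_k$ the guarantee is well understood. Fitted Q-iteration has regret $O(H\sqrt C(\alpha_k+s_k))$ (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Duan et al., 2021). Here $C$ measures the coverage of the data, $s_k\approx H\sqrt{\log|\mathcal F_k|/n}$ is the statistical error, and $\alpha_k$ is the *inherent Bellman error*, which measures how far $\mathcal F_k$ is from being closed under Bellman backups. Given nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$, we would like to match the best of these bounds. The difficulty is that $\alpha_k$ is neither estimable nor monotone, because a larger class also has more backups to approximate.

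To our knowledge, the strongest existing guarantee is that of ModBE (Lee et al., 2022b). It competes with the smallest class that has $\alpha_k=0$. When there is no such class, it charges $\mathcal F_k$ a *global* error $\xi_k\ge\alpha_k$ for approximating the backups of the largest class $\mathcal F_M$. This can be large even when $\alpha_k$ is tiny. Lee et al. close by asking whether $\xi_k$ can be replaced by $\alpha_k$.

In this paper, we settle that question. We give a selection procedure, called LEAF, that satisfies an oracle inequality in terms of $\alpha_k$ and retains both guarantees of ModBE for finite classes. We also prove matching lower bounds. Table 1 summarizes the results. The coefficient $K$, defined in Section 2, measures the coverage of policies that start from the data.

| Data | Given to the learner | Factor multiplying $\alpha_k$ | Source |
|---|---|---|---|
| Any | the best class | $O(H\sqrt C)$ | prior work |
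| Any | a bound $K$ | $\Theta(H^2\sqrt{CK})$ | Theorems 1 and 2 |
| Logging policy | a bound $C$ | $\Theta(H^2C)$ | Corollary 3 |
| Logging policy | no coverage bound | $C^{\Theta(H)}$ | Theorem 4 |
| Any | a bound $C$ | none is finite | Corollary 6 |

*Table 1: The price of adapting to the inherent Bellman error.*

Our starting point is SLOPE (Su et al., 2020), which selects an off-policy estimator by intersecting confidence intervals and never estimates a bias. It requires a monotone bias, so it cannot be run over the classes. We instead index the candidates by a *tolerance* $\tau$. Each candidate runs fitted Q-iteration and, at every step, uses the smallest class that fits within $\tau$ of the larger ones. Once $\tau\ge\alpha_k$, the run never leaves $\mathcal F_k$, so the backups of larger classes are irrelevant. This restores monotonicity, and we select $\tau$ by intersecting confidence balls for the optimal value function.

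**Related work.** The closest work is Lee et al. (2022b). Our comparison between classes is their generalization test, with an added slack and applied separately at each step. They considered SLOPE and set it aside because its widths depend on unknown coverage. Theorem 4 shows that a polynomial factor requires such knowledge.

Farahmand and Szepesvári (2011) select among value functions using an auxiliary regression method with a known error bound. Tournament methods select among fixed candidates. They need stronger coverage (Xie and Jiang, 2021) or, for policy evaluation, conditioning assumptions or estimated density ratios (Liu et al., 2025; van der Laan et al., 2026).

Lepski's principle comes from nonparametric statistics (Lepskii, 1991), and our comparison of balls follows the metric version of Mathé (2006). Lee et al. (2022a) apply SLOPE to linear contextual bandits, where completeness is not an issue. Jain et al. (2022) intersect balls over guesses of a corruption level in robust estimation.

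Our lower bounds hide latent states behind many labels, as in Foster et al. (2022) and Jia et al. (2024). From Jia et al. we also borrow two ideas: aliasing can amplify errors exponentially, and redrawing states hides information in trajectories. Those papers show that realizability alone is insufficient. Each of our instances contains a complete or nearly complete class, so the hardness comes only from selection.

## 2 Setup

We use the setting of Lee et al. (2022b). An MDP has a finite but arbitrarily large state space $\mathcal X$, a finite action space $\mathcal A$, horizon $H$, initial distribution $\rho$, and rewards $r(x,a)\in[0,1]$. Policies are Markov, and may be randomized and time dependent, unless we say otherwise. Let $P_h^\pi$ be the law of $(x_h,a_h)$ under $\pi$, let $v(\pi)$ be the expected return, and let $Q^\star_h$ be the optimal action-value function. Define
$$\mathrm{Reg}(\pi)=\max_{\pi'}v(\pi')-v(\pi),\qquad Tf(x,a)=r(x,a)+\mathbb E\big[\max_{a'}f(x',a')\mid x,a\big].$$

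For each $h\in[H]$ we observe $2n$ independent tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$, independently across $h$. We write $\|\cdot\|_h$ for the $L_2(\mu_h)$ norm. The data are *logged* if $\mu_h=P_h^{\pi_{\mathrm L}}$ for some policy $\pi_{\mathrm L}$ and all $h$.

For $h\le t$, let $P^\pi_{h,t}$ be the law of $(x_t,a_t)$ when $(x_h,a_h)\sim\mu_h$ and $\pi$ chooses all later actions. We use two concentrability coefficients of the type introduced by Munos (2007):
$$C(\mu)=\sup_{\pi,h,x,a}\frac{P_h^\pi(x,a)}{\mu_h(x,a)},\qquad K(\mu)=\sup_{\pi,h\le t,x,a}\frac{P_{h,t}^\pi(x,a)}{\mu_t(x,a)}.$$
Here $0/0=0$, and both coefficients are at least one.

We are given finite classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of functions $\mathcal X\times\mathcal A\to[0,H]$, with $0\in\mathcal F_1$. The inherent and global errors are
$$\alpha_k=\max_{h,\ f'\in\mathcal F_k}\ \min_{f\in\mathcal F_k}\|f-Tf'\|_h,\qquad \xi_k=\max_{h,\ f'\in\mathcal F_M}\ \min_{f\in\mathcal F_k}\|f-Tf'\|_h .$$
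Lee et al. work with the squares of these quantities. With $J=\lceil\log_2n\rceil$ and $\delta\in(0,1)$, the statistical error $s_k$ is given by
$$s_k^2=\frac{6(H+1)^2}{n}\log\frac{6HM(J+1)|\mathcal F_k|^2}{\delta}.$$

An algorithm *attains factor* $\Gamma$ on a family of instances if, throughout the family,
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\min_k\big\{\Gamma\alpha_k+\psi(n,|\mathcal F_k|)\big\},\tag{1}$$
where $\psi\to0$ as $n\to\infty$. Both $\Gamma$ and $\psi$ may depend on $H$, $M$ and upper bounds on the coverage coefficients, but not on $|\mathcal X|$. This weak requirement on $\psi$ only strengthens our lower bounds.

## 3 General Development

We split each sample into training and validation halves. The training half produces a sequence of candidates, and the validation half is used to compare them.

**Validity and monotonicity.** Fix a tolerance $\tau$ and set $f_{H+1}=0$. For $h=H,\dots,1$, compute on the training data of step $h$
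$$\ell_k=\min_{f\in\mathcal F_k}\frac1n\sum\Big(f(x,a)-r-\max_{a'}f_{h+1}(x',a')\Big)^2 .$$
Let $\hat k$ be the smallest $k$ such that
$$\ell_k\le\ell_j+2\tau^2+4s_j^2\quad\text{for all }j\ge k,\tag{2}$$
and let $f_h$ be a minimizer in $\mathcal F_{\hat k}$. The index $M$ always satisfies (2). We write $f^i=(f^i_1,\dots,f^i_H)$ for the output with tolerance $\tau_i=H2^{-i}$, for $i=0,\dots,J$.

If $\tau_i\ge\max\{\alpha_k,s_k\}$ for some $k$, we will show that every Bellman residual of $f^i$ is at most $5\tau_i$. We call such a candidate valid. The valid candidates form an initial segment of the sequence, however irregular the $\alpha_k$ are.

**The LEAF procedure.** The name stands for "Lepski Adaptation for Fitted Q-iteration." The procedure takes a number $K\ge K(\mu)$. Let $\|\cdot\|_{h,n}$ be the empirical $L_2$ norm on the validation pairs of step $h$, and define
$$\hat d(f,g)=\max_h\|f_h-g_h\|_{h,n},\qquad \mathrm{CNF}(i)=7H\sqrt K\,\tau_i .$$
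LEAF selects
$$\hat\imath=\max\big\{i:\ \hat d(f^j,f^l)\le\mathrm{CNF}(j)+\mathrm{CNF}(l)\ \text{ for all }j,l\le i\big\}$$
and returns the greedy policy $\hat\pi$ of $f^{\hat\imath}$. It solves $HM(J+1)$ least-squares problems.

The ball of radius $\mathrm{CNF}(i)$ around a valid candidate contains $Q^\star$, so the selection never stops before the last valid candidate. It may stop later, but then the chosen function is still close to that candidate.

**Theoretical analysis.** Our main guarantee is the following. All proofs are in Appendix A.

**Theorem 1.** *If $K\ge K(\mu)$, then with probability at least $1-\delta$, LEAF satisfies both*
$$\mathrm{Reg}(\hat\pi)\le\min_k\Big\{120H^2\sqrt{C(\mu)K}\,\alpha_k+20H\sqrt{C(\mu)}\,s_k\Big\}\tag{3}$$
*and*
$$\mathrm{Reg}(\hat\pi)\le20H\sqrt{C(\mu)}\,\min_k\{\xi_k+s_k\}.\tag{4}$$
*Inequality (3) also holds when the data consist of $2n$ independent logged trajectories.*

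Inequality (4) and the case $\alpha_k=0$ of (3) recover the two guarantees of ModBE. The statistical term in (3) matches the oracle's, while the approximation term carries an extra factor $H\sqrt K$. The next result shows that this factor is necessary. Throughout, $c=10^{-4}$.

**Theorem 2.** *Let $H\ge9$, $C,K\ge80$, $0<\varepsilon\le1/(H^2\sqrt{CK})$ and $n\ge1$. For every algorithm, even one that knows these parameters, there is an instance with three actions, $M=2$, $|\mathcal F_2|\le2H$, $C(\mu)\le C$ and $K(\mu)\le K$ on which one of the following holds:*

- *(A) $\alpha_1\le\varepsilon$ and $\mathbb E\,\mathrm{Reg}\ge cH^2\sqrt{CK}\,\varepsilon$.*
- *(B) $\alpha_2=0$ and $\mathbb E\,\mathrm{Reg}\ge cH\varepsilon\sqrt{\min\{C,K\}/\max\{C,K\}}$.*

*If $K\le C$, the data are logged. If the algorithm may output history-dependent policies, the same holds with an extra factor $2^{-H}$ in (B).*

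The bound in (B) does not decrease with $n$. An algorithm satisfying (1) must therefore fall under (A) for large $n$, which forces $\Gamma\ge cH^2\sqrt{CK}$. Theorem 1 with $\delta=1/n$ matches this up to a constant.

## 4 Application 1: data from a logging policy

For logged data, $P^\pi_{h,t}$ is the occupancy of the policy that follows $\pi_{\mathrm L}$ through step $h$ and $\pi$ afterwards. Hence $K(\mu)\le C(\mu)$, and we may take $K=C$ in Theorems 1 and 2.

**Corollary 3.** *Let $H\ge9$ and $C\ge80$. For logged data with a known bound $C(\mu)\le C$, the optimal factor in (1) is $\Theta(H^2C)$, and LEAF attains it.*

We next ask what is possible when no such bound is available.

**Theorem 4.** *(i) The greedy policy of $f^J$ uses no coverage bound. With probability at least $1-\delta$, its regret is at most*
$$10H\sqrt{C(\mu)}\,\big(49K(\mu)\big)^{(H-1)/2}\min_k\{\alpha_k+s_k\}.$$

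*(ii) Let $H\ge3$, $C\ge16$, $n\ge1$ and $\varepsilon=C^{-(H-1)/4}$. For every algorithm there is an instance with logged data, two actions, $M=2$ and $|\mathcal F_2|\le3$ on which one of the following holds:*

- *(A) $C(\mu)\le C$, $\alpha_1\le\varepsilon$ and $\mathbb E\,\mathrm{Reg}\ge\frac16(C/16)^{(H-1)/4}\varepsilon$.*
- *(B) $C(\mu)\le2C^{H/2}$, $\alpha_2=0$ and $\mathbb E\,\mathrm{Reg}\ge2^{-H}/3$.*

Thus an algorithm that is consistent under completeness at every level of coverage must pay a factor $C^{\Omega(H)}$. ModBE is such an algorithm. Its worst-case factor is therefore exponentially larger than that of LEAF, and no sharper analysis can close this gap.

Logs often contain whole trajectories, which are more informative than independent tuples. The linear dependence on $C$ persists in this case.

**Proposition 5.** *Let $H=9+8\lceil\log_2(64n)\rceil$, $C\ge80H$ and $0<\varepsilon\le1/C$. For every algorithm that observes $2n$ logged trajectories, there is an instance with $M=2$, $|\mathcal F_2|\le2H$ and $C(\mu)\le C$ on which one of the following holds:*

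- *(A) $\alpha_1\le\varepsilon$ and $\mathbb E\,\mathrm{Reg}\ge cC\varepsilon/\sqrt H$.*
- *(B) $\alpha_2=0$ and $\mathbb E\,\mathrm{Reg}\ge c\varepsilon/\sqrt H$.*

For example, take $C=n^{1/4}$ and $\varepsilon=1/C$ with $n$ large. An algorithm with the usual rate $\mathrm{poly}(H)\cdot\tilde O(\sqrt{C/n})$ under completeness cannot fall under (B). Its coefficient on $\alpha_1$ is then at least $C$, up to logarithmic factors.

## 5 Application 2: arbitrary data distributions

Theorem 1 does not require a logging policy. Suppose, for instance, that the coverage condition of Xie and Jiang (2021) holds: $P(x'\mid x,a)\le C_{\mathcal X}\,\mu_{h+1}(x')$ and $\mu_h(a\mid x)\ge1/C_{\mathcal A}$. Then we may take $K=C_{\mathcal X}C_{\mathcal A}$.

Lee et al. (2022b) assume only that $C(\mu)$ is finite. The data may then include states that are almost unreachable, and $K(\mu)$ can be arbitrarily large. Setting $H=9$, $C=80$, $K=n^{1/3}$ and $\varepsilon=1/(H^2\sqrt{CK})$ in Theorem 2 gives the following.

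**Corollary 6.** *For every $n\ge80^3$ and every algorithm, there is an instance with $H=9$, $C(\mu)\le80$, $M=2$ and $|\mathcal F_2|\le18$ on which one of the following holds:*

- *(A) $\alpha_1\le n^{-1/6}$ and $\mathbb E\,\mathrm{Reg}\ge c$.*
- *(B) $\alpha_2=0$ and $\mathbb E\,\mathrm{Reg}\ge cn^{-1/3}/9$.*

In both cases the regret is $\Omega(n^{1/6})$ times $\min_k\{\alpha_k+\sqrt{\log|\mathcal F_k|/n}\}$. The oracle inequality that Lee et al. asked about is therefore false under concentrability alone, even with arbitrary logarithmic factors.

## 6 Discussion

With logged data and a coverage bound, one can adapt to an unknown inherent Bellman error, and the optimal price is the square of the oracle's factor. Dropping the bound makes the price exponential, and allowing arbitrary data makes it infinite. Our results are theoretical and concern finite classes. We have not determined the constant in the exponent of $C^{\Theta(H)}$, or the exact dependence on $H$ for trajectory data.

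## A Proofs

### A.1 Proofs for Section 3: the upper bound

**Concentration.** Fix $h$, $f$ and $f'$, and let $y=r+\max_{a'}f'(x',a')\in[0,H+1]$. The variable
$$Z=(f(x,a)-y)^2-(Tf'(x,a)-y)^2$$
has mean $E(f)=\|f-Tf'\|_h^2$. It satisfies $|Z|\le(H+1)^2$ and $\mathbb EZ^2\le4(H+1)^2E(f)$. Let $\hat E(f)$ be its training average. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|\hat E(f)-E(f)|\le\sqrt{\frac{8(H+1)^2E(f)t}{n}}+\frac{4(H+1)^2t}{3n}\le\frac{E(f)}2+\frac{6(H+1)^2t}n .$$
By a union bound, with probability at least $1-2\delta/3$,
$$|\hat E(f)-E(f)|\le E(f)/2+s_j^2\quad\text{for all }h,\ j\text{ and }f\in\mathcal F_j,\tag{5}$$
both for every target $f'\in\mathcal F_j$ and for the targets $f'=f^i_{h+1}$, $0\le i\le J$. For the second family we condition on the data of later steps. Only this family uses independence across steps.

Now condition on the training data and apply Bernstein's inequality to $g^2\in[0,H^2]$, where $g=f_h^i-Q_h^\star$. With probability at least $1-\delta/3$, for all $i$ and $h$,
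$$\big|\|g\|_{h,n}^2-\|g\|_h^2\big|\le\|g\|_h^2/2+s_1^2.\tag{6}$$
We assume (5) and (6) from here on.

**Lemma 7.** *Consider step $h$ of the run with tolerance $\tau$. Fix $k$ and let $d=\min_{f\in\mathcal F_k}\|f-Tf_{h+1}\|_h$. Then*
$$\|f_h-Tf_{h+1}\|_h\le5\max\{\tau,d,s_k\}.$$
*If $d\le\max\{\tau,s_k\}$, then also $f_h\in\mathcal F_k$.*

*Proof.* Subtracting a common constant from the losses, we may assume $\ell_j=\min_{\mathcal F_j}\hat E$. By (5), for $j\ge k$,
$$\ell_k\le\tfrac32d^2+s_k^2,\qquad \ell_j\ge-s_j^2,\qquad\text{so}\qquad \ell_k-\ell_j\le\tfrac32d^2+2s_j^2 .$$
If $d\le\max\{\tau,s_k\}$, then $k$ satisfies (2), which proves the second claim.

For the first claim, suppose that $\hat k\le k$. Then $f_h\in\mathcal F_k$, and (5) and (2) give
$$E(f_h)\le2(\ell_{\hat k}+s_k^2)\le2(\ell_k+2\tau^2+5s_k^2)\le3d^2+4\tau^2+12s_k^2 .$$
Suppose instead that $\hat k>k$. Then $\hat k-1$ violates (2) for some $j\ge\hat k$. Nestedness gives $\ell_{\hat k-1}\le\ell_k$, so $4s_j^2<\frac32d^2+2s_j^2$, and hence $s_j^2\le\frac34d^2$. Since $f_h\in\mathcal F_j$,
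$$E(f_h)\le2(\ell_k+s_j^2)\le3d^2+4s_j^2\le6d^2.\qquad\square$$

The next lemma collects standard error propagation bounds (cf. Munos, 2007; Duan et al., 2021). For $f=(f_1,\dots,f_H)$ with $f_{H+1}=0$, let $\pi_f$ be its greedy policy and define
$$\eta(f)=\max_h\|f_h-Tf_{h+1}\|_h,\qquad\Delta(f)=\max_h\|f_h-Q_h^\star\|_h .$$

**Lemma 8.** *We have $\Delta(f)\le H\sqrt{K(\mu)}\,\eta(f)$ and $\mathrm{Reg}(\pi_f)\le2H\sqrt{C(\mu)}\min\{\eta(f),\Delta(f)\}$.*

*Proof.* Let $e_h=f_h-Tf_{h+1}$, and let $\pi$ choose at step $t$ an action maximizing $|f_t-Q_t^\star|$. Iterating
$$|f_h-Q_h^\star|(x,a)\le|e_h(x,a)|+\mathbb E\big[\max_{a'}|f_{h+1}-Q^\star_{h+1}|(x',a')\mid x,a\big]$$
bounds the left side by $\sum_{t\ge h}\mathbb E_\pi[\,|e_t(x_t,a_t)|\mid x_h=x,a_h=a]$. By Jensen's inequality, the $t$-th term has $L_2(\mu_h)$ norm at most $\|e_t\|_{L_2(P^\pi_{h,t})}\le\sqrt{K(\mu)}\|e_t\|_t$. This proves the first claim.

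For any policy $\pi$, telescoping gives
$$v(\pi)\le\mathbb E\max_af_1(x_1,a)-\sum_h\mathbb E_\pi e_h(x_h,a_h),$$
with equality for $\pi_f$. Each term of the sum is at most $\sqrt{C(\mu)}\,\eta(f)$ in absolute value, which gives the regret bound in terms of $\eta$.

Finally, let $\pi^\star$ be greedy for $Q^\star$. Then
$$\mathrm{Reg}(\pi_f)=\sum_h\mathbb E_{\pi_f}\big[Q_h^\star(x_h,\pi^\star_h(x_h))-Q_h^\star(x_h,a_h)\big].$$
Since $a_h$ maximizes $f_h(x_h,\cdot)$, the bracket is at most the sum of $|f_h-Q_h^\star|$ at the two pairs. The law of each pair is the occupancy of some policy, so each expectation is at most $\sqrt{C(\mu)}\,\Delta(f)$. $\square$

**Proof of Theorem 1.** Fix $k$ and let $\varepsilon=\max\{\alpha_k,s_k\}$. We may assume $\varepsilon\le H$, since otherwise both bounds for this $k$ are trivial.

*Validity.* Suppose $\alpha_k\le\max\{\tau_i,s_k\}$. If $f^i_{h+1}\in\mathcal F_k$, then $d\le\alpha_k$ in Lemma 7, so $f_h^i\in\mathcal F_k$. By backward induction from $f_{H+1}^i=0$, the whole run stays in $\mathcal F_k$, and
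$$\eta(f^i)\le5\max\{\tau_i,s_k\}.\tag{7}$$

*Competing with the last valid index.* Let $\tilde\imath$ be the largest $i$ with $\tau_i\ge\varepsilon$. Since $\tau_J\le H/n\le s_1$, we have $\tau_{\tilde\imath}\le2\varepsilon$. For $i\le\tilde\imath$, (6), (7) and Lemma 8 give
$$\hat d(f^i,Q^\star)^2\le\tfrac32\cdot25H^2K\tau_i^2+s_1^2\le\mathrm{CNF}(i)^2 .$$
The triangle inequality then shows that $\hat\imath\ge\tilde\imath$. Consequently,
$$\hat d(f^{\hat\imath},Q^\star)\le\hat d(f^{\hat\imath},f^{\tilde\imath})+\hat d(f^{\tilde\imath},Q^\star)\le3\,\mathrm{CNF}(\tilde\imath)\le42H\sqrt K\varepsilon .$$
Using (6) once more, and $2(42^2+1)\le60^2$, we obtain
$$\Delta(f^{\hat\imath})\le60H\sqrt K\varepsilon\qquad\text{and}\qquad\tau_{\hat\imath}\le2\varepsilon.\tag{8}$$

*Bounding the regret.* If $\alpha_k\ge s_k$, then (8) and Lemma 8 bound the regret by $120H^2\sqrt{C(\mu)K}\,\alpha_k$. If $\alpha_k<s_k$, then (7) holds for every $i$. Hence $\eta(f^{\hat\imath})\le10s_k$, and the regret is at most $20H\sqrt{C(\mu)}\,s_k$. This proves (3).

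So far we have used (5) only for $j\ge k$ and targets in $\mathcal F_k$, so (3) also holds for trajectories. For (4), note that $d\le\xi_k$ at every step. Lemma 7 and (8) give $\eta(f^{\hat\imath})\le10\max\{\xi_k,s_k\}$, and Lemma 8 finishes the proof. $\square$

### A.2 Proofs for Section 3: the lower bound

All our constructions are layered. A state belongs to a single step, and layer $H$ leads to a terminal state on which rewards and all functions vanish.

Consider two such instances, A and B, with the same states, actions, rewards and classes. Partition each layer into *blocks*. A function or policy is *blockwise* if it depends on states only through their blocks. We assume that the rewards and all functions in the classes are blockwise.

An *expansion* of an instance is specified by an integer $N$ and a permutation $\sigma$ of $\mathcal X\times[N]$ that preserves the block of the first coordinate. Whenever the original instance draws a state $x$, the expansion draws an independent uniform $i\in[N]$ and displays the label $\sigma(x,i)$. Blockwise functions extend to labels in a way that does not depend on $\sigma$. Since $i$ is independent noise and $\sigma$ only renames states, an expansion preserves the optimal value, $C(\mu)$, $K(\mu)$, every $\alpha_k$, and the property of being logged.

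**Lemma 9.** *Suppose that, after states are replaced by their blocks, the laws of the datasets in A and B are within total variation distance $1/4$. Suppose also that every deterministic blockwise policy, possibly history dependent, satisfies*
$$\mathrm{Reg}_A/R_A+\mathrm{Reg}_B/R_B\ge1.\tag{9}$$
*Then every algorithm has expected regret at least $R_A/3$ on some expansion of A, or at least $R_B/3$ on some expansion of B. For algorithms that output Markov policies, (9) is needed only for Markov policies.*

*Proof.* Inequality (9) extends to randomized blockwise policies, since they are mixtures of deterministic ones. Draw $\sigma$ uniformly, run the algorithm, and deploy its policy for one episode. At most $m=4nH+H+1$ states are displayed.

Compare this with an ideal experiment in which every display is an independent uniform label from the correct block. We couple the two by revealing $\sigma$ as needed. If $(x,i)$ has not appeared before and the ideal label is unused, we set $\sigma(x,i)$ to that label. The $t$-th display breaks the coupling with probability at most $2(t-1)/N$. The expected regrets therefore differ by at most $Hm^2/N$.

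In the ideal experiment, the output acts on the original MDP as a blockwise policy $\bar\pi$, which is Markov if the output is. The laws of $\bar\pi$ in A and B are within total variation distance $1/4$. Let $\chi=\min\{1,\mathrm{Reg}_A(\bar\pi)/R_A\}$. By (9),
$$\mathbb E_A\mathrm{Reg}_A(\bar\pi)/R_A+\mathbb E_B\mathrm{Reg}_B(\bar\pi)/R_B\ge\mathbb E_A\chi+\mathbb E_B(1-\chi)\ge3/4 .$$
One of the two terms is thus at least $3/8$. Choose $N$ with $Hm^2/N\le\min\{R_A,R_B\}/24$, and then fix the worst $\sigma$. $\square$

**Proof of Theorem 2.** We build a block $S$ on which the two classes prefer different actions. In A, a policy can reach $S$ with constant probability, and the small class is right. In B, the block is rarely reached, and the large class is right. Set
$$L=\lfloor H/3\rfloor-1,\quad p=\frac4C,\quad q=\frac{40}K,\quad\lambda=\min\Big\{1,\frac CK\Big\},\quad\gamma=\frac{\varepsilon L\sqrt{CK}}{26}.$$
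Then $L\ge\max\{2,H/6\}$, $p\le1/20$, $q\le1/2$ and $(L+2)\gamma\le1/2$.

*The two MDPs.* The actions are $+$, $-$ and $0$. We specify centered rewards $\tilde r=r-\frac12$, and call an action *penalized* if $\tilde r=-\frac12$. Unless stated otherwise, $\tilde r=0$ and a state moves to its namesake in the next layer.

- **Layer 1.** The initial distribution puts mass $\lambda p$ on each of $u_2,w,b$, mass $\lambda p/2$ on each of $y_+,y_-$, and mass $1-4\lambda p$ on $o$. At $o$, action $+$ leads to $u_1$. The other actions at $o$ are penalized and lead to a sink $z$.
- **Layer 2.** State $u_1$ moves to $g$ with probability $\kappa$ and to $z$ otherwise. State $u_2$ moves to $z$ with probability $\kappa$ and to $g$ otherwise. In A, $\kappa=1$. In B, $\kappa=\lambda p$.
- **Layers $3,\dots,L+2$ (the decision layers).**
  - At $g$ and $b$, action $0$ is penalized and keeps the state. Action $+$ has $\tilde r=-\gamma$, and action $-$ has $\tilde r=0$.
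  - In A, action $\pm$ keeps $g$ at $g$ and sends $b$ to $y_\pm$. In B, it sends either state to $g$ or $y_\pm$, each with probability $\frac12$.
  - At $y_+$ and $y_-$, action $0$ is penalized. It leads to $w$ with probability $2/L$ and to $b$ otherwise.
  - State $w$ moves to $b$ with probability $1/L$ and otherwise stays.
- **Layer $L+3$.** At $y_\pm$, action $+$ leads to $e_\pm$, and the other actions are penalized and lead to $z$. All other states move to $z$.
- **Layers $L+4,\dots,H$.** The states are $e_+,e_-,z$. In layer $H$, $\tilde r(e_\pm,\cdot)=\pm2\gamma$.

The only blocks with more than one state are $U=\{u_1,u_2\}$ in layer 2 and $S=\{g,b\}$ in layers $3,\dots,L+3$.

*The data.* Let $\pi_{\mathrm L}$ play $(+,-,0)$ with probabilities $(\frac14,\frac14,\frac12)$, with two exceptions. It plays $+$ with probability $p/(1-4p)$ at $o$, and with probability $q$ at $y_\pm$ in layer $L+3$. In both cases it splits the remainder evenly. Let $\mu$ be the occupancy of $\pi_{\mathrm L}$ when $\lambda$ is replaced by $1$ in the initial distribution. If $K\le C$, then $\lambda=1$ and the data are logged.

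In both MDPs, $u_1$ and $u_2$ have mass $p$ in layer 2. In layer 3, each of $g,b,w$ has mass $p$ and each of $y_\pm$ has mass $p/2$. A decision layer preserves these masses in both MDPs:
$$w:\ p\big(1-\tfrac1L\big)+\tfrac p2\cdot\tfrac2L=p,\qquad b:\ \tfrac pL+\tfrac p2\big(1-\tfrac2L\big)+\tfrac p2=p,\qquad y_\pm:\ \tfrac p4+\tfrac p4=\tfrac p2,$$
and $g$ receives the remaining mass $p$. Each of $e_\pm$ has mass $pq/2$.

Under $\mu$, in both MDPs, block $U$ moves to $S$ or $z$ with equal probability. In a decision layer, block $S$ under action $\pm$ moves to $S$ or $y_\pm$ with equal probability. All other transitions agree, so the block-level datasets have the same law.

*Coverage.* Every pair at $o,u_1,g$ or $z$ has $\mu$-mass at least $p/4$, so its density ratio is at most $4/p=C$. Every other pair has mass at least $pq/8$. The other states are reached only by starting outside $o$ or, in B, by moving from $u_1$ to $g$. This has probability at most $5\lambda p$, so their ratios are at most $40\lambda/q=\lambda K\le C$. Hence $C(\mu)\le C$.

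A process started from $\mu_h$ is in the absorbing state $z$ at step $h+1$ with probability at least $1-5p$. At later steps its density ratio is thus at most $40/q=K$ outside $z$, and at most $8$ at $z$. Hence $K(\mu)\le K$.

*The small class.* For $h\ge L+3$, define
$$\theta_h^+=2\gamma\min\Big\{1,\frac{h-L-3}L\Big\},\qquad\theta_h^-=-2\gamma\min\Big\{1,\max\Big\{0,\frac{h-2L-3}L\Big\}\Big\}.$$
This path runs from $(0,0)$ to $(\theta_H^+,\theta^-_H)=(2\gamma,-2\gamma)$ in steps of size at most $2\gamma/L$. It moves one coordinate at a time, so that
$$\max\{-\gamma+\theta_h^+/2,\ \theta_h^-/2\}=0\quad\text{for every }h.\tag{10}$$

We center a function on layer $h$ by subtracting $(H-h+1)/2$. Let $\phi$ be the function whose centered version equals $\tilde r$ on layers up to $L+3$, and equals $\theta_h^\pm$ at $e_\pm$ and $0$ at $z$ on later layers. For $0\le t<H$, let $r^t$ equal $r+(t-h)/2$ on layers $h\le t$ and $0$ on later layers. Set
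$$\mathcal F_1=\{r^0=0,\ r^1,\dots,r^{H-1},\ \phi\}.$$

Every state before layer $H$ has $\max_ar=\frac12$. So in both MDPs, $Tr^t=r^t$ on layers $h\le t$. On a layer $h>t$ we have $Tr^t=r$, which agrees there with $r^h$ if $h<H$ and with $\phi$ if $h=H$.

Likewise, $T\phi=\phi$ except at pairs leading to $e_\pm$. In each layer these pairs have total mass at most $pq$, and the discrepancy is at most $2\gamma/L$. Therefore
$$\alpha_1\le2\gamma\sqrt{pq}/L=\varepsilon\sqrt{160}/13\le\varepsilon .$$

*The large class.* For $L+4\le t\le H$, let $\phi^t$ equal $\phi$ on layers $h\ge t$, and define it on earlier layers by exact backups in B. Set $\mathcal F_2=\mathcal F_1\cup\{\phi^{L+4},\dots,\phi^H\}$. This class has at most $2H$ functions, all with values in $[0,H]$, and $\phi^H$ is the optimal action-value function of B.

We claim that on layers $h\le t$, the centered value $\max_a\phi^t$ is $\theta_t^\pm$ at $y_\pm$ and $e_\pm$, and is $0$ at every other state. This follows by backward induction. At $y_\pm$, a penalized action is worth $-\frac12\le\theta_t^\pm$. At both $g$ and $b$ in a decision layer, the actions $+,-,0$ are worth
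$$-\gamma+\theta_t^+/2,\qquad\theta_t^-/2,\qquad-\tfrac12,\tag{11}$$
and their maximum is $0$ by (10). The remaining states are immediate.

By (11), $\phi^t$ agrees on $g$ and $b$. It also agrees on $u_1$ and $u_2$, because $g$ and $z$ have the same value. So $\phi^t$ is blockwise.

In B, $T\phi^t$ equals $\phi^t$ on layers $h<t$ and equals $T\phi$ on the others. In turn, $T\phi$ equals $\phi^{h+1}$ on layer $h$ if $L+3\le h<H$, and equals $\phi$ otherwise. Hence $\alpha_2=0$ in B.

*The tradeoff.* Feed a deterministic blockwise policy the block history $o,U,S,\dots,S$ through the last decision layer. If it ever picks a penalized action, set $Y=0$. Otherwise let $Y$ be the number of decision layers in which it picks $-$.

In A, an episode starting at $o$ follows this history until a penalized action is taken. If one is taken, the centered return is at most $-\frac12+2\gamma\le-L\gamma$. Otherwise it is at most $-(L-Y)\gamma$. A centered return of $0$ is attainable from $o$, and $\rho(o)\ge\frac12$. Therefore
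$$\mathrm{Reg}_A\ge\gamma(L-Y)/2 .$$

In B, the regret is the expected sum of the optimality gaps of the actions taken. By (11) with $t=H$, action $-$ has gap $\gamma$ on $S$ in each decision layer. If $Y>0$, the whole history above occurs with probability at least $\rho(o)\kappa2^{-(L-1)}$. Therefore
$$\mathrm{Reg}_B\ge\lambda p\,2^{-L}\gamma Y.\tag{12}$$

Markov policies obey a stronger bound. Under any policy, $S$ is visited in each decision layer with probability at least $\lambda p/(3L)$. For the first decision layer, it suffices to start at $b$. For the $j$-th with $j\ge2$, it suffices to start at $w$ and leave it just before that layer, which has probability $\lambda p(1-1/L)^{j-2}/L$. Hence $\mathrm{Reg}_B\ge\lambda p\gamma Y/(3L)$.

So (9) holds for Markov policies with $R_A=\gamma L/2$ and $R_B=\lambda p\gamma/3$. By (12), it holds for all policies after multiplying $R_B$ by $2^{-H}$. Since $L\ge H/6$ and $\lambda p=4/\max\{C,K\}$,
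$$\frac{R_A}3\ge\frac{H^2\sqrt{CK}\,\varepsilon}{5616},\qquad\frac{R_B}3\ge\frac{H\varepsilon}{351}\sqrt{\frac{\min\{C,K\}}{\max\{C,K\}}} .$$
Lemma 9 completes the proof. $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4(i).** Write $f=f^J$, fix $k$, and let $\varepsilon=\max\{\alpha_k,s_k\}\ge\tau_J$. Set $g_{H+1}=0$ and choose $g_h\in\mathcal F_k$ with $\|g_h-Tg_{h+1}\|_h\le\alpha_k$. Define
$$D_h=\|f_h-g_h\|_h,\qquad D_{H+1}=0,\qquad u_h=\varepsilon+\sqrt{K(\mu)}\,D_{h+1}.$$
As in Lemma 8, $\|Tf_{h+1}-Tg_{h+1}\|_h\le\sqrt{K(\mu)}\,D_{h+1}$, so $\|g_h-Tf_{h+1}\|_h\le u_h$. Lemma 7 gives $\|f_h-Tf_{h+1}\|_h\le5u_h$. It follows that $D_h\le6u_h$ and $u_{h-1}\le7\sqrt{K(\mu)}\,u_h$. Since $u_H=\varepsilon$, we get $\eta(f)\le5(49K(\mu))^{(H-1)/2}\varepsilon$. Now apply Lemma 8. $\square$

**Proof of Theorem 4(ii).** Let $\beta=C^{-1/2}\le\frac14$. The actions are *go* and *stop*, and $\pi_{\mathrm L}$ plays *go* with probability $\beta$ everywhere. Layer 1 has states $o$ and $w$, each with initial mass $\frac12$. Later layers have states $w,x^0,x^1$ and an absorbing state $z$. The only nontrivial block in each is $X=\{x^0,x^1\}$.

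- At $o$, *go* leads to $x^0$, while *stop* leads to $z$ with reward $2^{-(H-1)}$.
- Under either action, $w$ moves to $w$, $x^1$ or $z$ with probabilities $\beta$, $\beta$ and $1-2\beta$.
- On $X$, *stop* leads to $z$. In A, *go* sends $x^1$ to $x^0$ and $x^0$ to $z$. In B, *go* sends either state to $x^0$ or $z$ with equal probability.
- The reward is $1$ on $X$ in layer $H$. All remaining rewards are $0$.

By induction, in both MDPs each of $w,x^0,x^1$ has logged mass $m_h=\beta^{h-1}/2$ in layer $h\ge2$. Hence the block-level datasets have the same law.

*Coverage.* In A, every policy gives mass $m_h$ to $w$ and $x^1$, and mass at most $m_h/\beta$ to $x^0$. The logged mass of $z$ is at least $\frac12$, and each action is logged with probability at least $\beta$. So $C(\mu)\le\beta^{-2}=C$ in A. In B, every pair has mass at least $\beta m_H$, so $C(\mu)\le2C^{H/2}$.

*The classes.* Let $Q^\star_B$ be the optimal action-value function of B. It is blockwise, because $x^0$ and $x^1$ behave identically in B. Set $\mathcal F_1=\{0,r\}$ and $\mathcal F_2=\mathcal F_1\cup\{Q_B^\star\}$.

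In both MDPs, $T0=r$, and $Tr=r$ outside layer $H-1$. On that layer, $Tr$ is the probability of moving to $X$. In A, approximating it by $0$ gives $\alpha_1^2\le2m_H=\varepsilon^2$. In B it equals $Q^\star_B$, and $TQ^\star_B=Q^\star_B$, so $\alpha_2=0$.

*The tradeoff.* At $o$, *go* is worth $0$ in A and $2^{-(H-2)}$ in B, while *stop* is worth $2^{-(H-1)}$ in both. So (9) holds with $R_A=R_B=2^{-H}$. Lemma 9 and the identity $2^{-H}/3=\frac16(C/16)^{(H-1)/4}\varepsilon$ finish the proof. $\square$

**Proof of Proposition 5.** Take the construction of Theorem 2 with nine layers and the parameters
$$L=2,\qquad\lambda=1,\qquad p=\frac4C,\qquad q=\frac{40H}C,\qquad\gamma=\frac{\varepsilon C}{13\sqrt H}\le\frac1{39}.$$
Before each of the original layers $h=2,\dots,9$, insert $W=\lceil\log_2(64n)\rceil$ waiting layers with the states and blocks of layer $h$. In a waiting layer, actions $\pm$ keep the state and have $\tilde r=0$. Action $0$ is penalized and redraws the state from the state marginal of the original $\mu_h$. The logging policy plays $(\frac14,\frac14,\frac12)$ there, so all logged state marginals are unchanged.

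*The data.* Condition on the actions logged in the waiting layers. Except with probability $16n2^{-W}\le\frac14$, each of the $2n$ trajectories has a redraw in each of its eight waiting periods. The redraws then cut every trajectory into independent pieces. Each piece starts from a logged state marginal and contains at most one original transition, so its block-level law is the same in A and B.

*Coverage.* Each redraw lands outside $z$ with probability at most $5p$. So any policy visits the states other than $o,u_1,g,z$ with probability at most $5p(1+8W)\le5pH$. As before, $C(\mu)\le\max\{4/p,\,40H/q\}=C$.

*The classes.* Define $r^t$ with the new horizon, and extend $\phi$ and $\phi^t$ to the waiting layers by exact backups, keeping their centered values on the original layers. Their centered state values lie in $[-2\gamma,2\gamma]$, and $4\gamma<\frac12$. A redraw is therefore never the maximizing action, and centered state values pass unchanged through the waiting layers. The earlier verification gives $\alpha_2=0$ in B and $\alpha_1\le\gamma\sqrt{pq}\le\varepsilon$.

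*The tradeoff.* Include the waiting layers in the history $o,U,S,\dots,S$. Redraws are penalized, so the bound on $\mathrm{Reg}_A$ and inequality (12) are unchanged. With $L=2$ they give (9) for $R_A=\gamma$ and $R_B=p\gamma/3$. Lemma 9 completes the proof. $\square$
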